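\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\NP}{\ensuremath{\mathcal{NP}}}
\newcommand{\pt}{\textit{partition}}

\title{Scheduling with Shared Resources:\\ A Complexity Dichotomy over Speeds, Weights and Conflicts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider minimizing the sum of completion times on parallel machines when every job needs one exclusive resource. We show that this problem is strongly \NP-hard, with or without preemption, as soon as two machine speeds or two job weights are allowed, whichever two positive rationals they are. With two speeds and no preemption it is \NP-hard on two machines. These results are part of a complete classification. Fix finite sets of rational speeds and weights, and a class of resource constraints that is closed under deleting jobs, duplicating jobs and disjoint union. Minimizing total weighted completion time is polynomially solvable if there is one speed, there is one weight and all constraints are matroids. It is strongly \NP-hard in every other case, with or without preemption. For a fixed number of machines and no preemption, the boundary is different. One speed and matroid constraints then admit a polynomial algorithm for every fixed finite set of weights, and every other case is \NP-hard for some fixed number of machines.
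\end{abstract}

\section{Introduction}
This paper concerns parallel machine scheduling in which jobs compete for resources as well as for machines. The basic version is written $P|\pt|\sum_j C_j$ in the three-field notation \cite{graham}. The machines are identical, each job needs one resource, and two jobs that need the same resource may not overlap in time. Janssen et al.~\cite{janssen} came to this problem from photolithography, where the resources are reticles, and conjectured that it is \NP-hard. We classify a family of problems around it, obtained by varying the machine speeds, the job weights and the resource constraints.

Without resources, total completion time can be minimized in polynomial time even on unrelated machines \cite{bruno}, and on uniform machines also with preemption \cite{gonzalez}. With resources, Janssen et al.\ gave a $(2-\frac1m)$-approximation on $m$ identical machines and solved the case of unit jobs. They proved hardness for unrelated machines, for resources restricted to subsets of the machines, for unmovable resources and for two resources per job. Strusevich \cite{strusevich} found a faster algorithm for unit jobs, and Deppert et al.~\cite{deppert} treated the makespan. We know of no published work that settles the complexity on uniform machines or for a fixed set of weights.

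The problem can also be viewed as scheduling under a matroid constraint, since the sets of jobs that may run together form a truncated partition matroid. Matroid constraints and more general polyhedral ones have been studied in online and non-clairvoyant scheduling \cite{chen,jlm,jlz}. We allow any family of job sets that is closed under taking subsets. This also covers conflict graphs and several resources per job.

Our main result is a dichotomy (Theorem~\ref{main}). Fix finite sets of rational speeds and weights, and a class of constraints that is closed under deletion, duplication and disjoint union. Each of the following makes the problem strongly \NP-hard, with or without preemption:
\begin{itemize}
\item a second weight, even with one resource per job (Section~\ref{s:weights});
\item a second speed, even with one resource per job (Section~\ref{s:speeds});
\item a single constraint in the class that is not a matroid (Section~\ref{s:nonmatroid}).
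\end{itemize}
The one remaining case is polynomially solvable (Section~\ref{s:properties}). Thus the conjecture of Janssen et al.\ fails for the problem exactly as posed, unless $\mathcal P=\NP$, but holds after any of these three changes. Our second result is the corresponding dichotomy for a fixed number of machines and no preemption (Theorem~\ref{mainfixed}). There a second speed or a non-matroid still causes hardness, but any fixed finite set of weights can be handled in polynomial time (Section~\ref{s:fixed}).

Several of the proofs exchange the roles of processing times and weights. Without resources this symmetry is classical, and it can be read off two-dimensional Gantt charts \cite{eastman,goemans}. We prove that it survives matroid constraints. One consequence is that preemption does not help on identical machines. This was known without resources \cite{mcnaughton} and for chains \cite{du}, and with unit weights for processing sets \cite{sitters} and for one resource per job \cite{janssen}. The dependence of the preemptive optimum on the processing times is also studied in \cite{jlm,jlz}. Our reductions borrow two ideas. Letting one job displace two others, to encode a triple, is in the spirit of \cite{lst}. Imitating a release date by a resource conflict goes back to \cite{janssen}.

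\section{Definitions}
We write $X+j$ and $X-j$ for adding and removing an element, and $p(X)$ for $\sum_{j\in X}p_j$.

\begin{definition}
A \emph{resource system} on a finite nonempty set $J$ of jobs is a family of subsets of $J$, called \emph{independent}, that contains all singletons and is closed under taking subsets. It is a \emph{matroid} if, for every $X\subseteq J$, all maximal independent subsets of $X$ have the same size. It is a \emph{partition system} if each job has one resource and the independent sets are those whose jobs have distinct resources.
\end{definition}

To \emph{duplicate} a job $j$ is to add a job $j'$, together with the independent sets $I-j+j'$ for all independent sets $I$ that contain $j$. So $j'$ can take the place of $j$ but cannot run with it. A set of duplicates of one job is called a \emph{train}, a word we adapt from \cite{janssen}. The jobs of a train may have different processing times. In the \emph{disjoint union} of two systems, a set is independent if both of its parts are.

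\begin{definition}
A nonempty class $\mathcal C$ of resource systems is \emph{closed} if it is preserved by renaming jobs, deleting jobs, duplicating jobs and taking disjoint unions.
\end{definition}

The partition systems form the smallest closed class: every closed class contains them. Other examples are all matroids, the systems with at most $q$ exclusive resources per job, and the systems given by chordal conflict graphs.

\begin{definition}
Let $\mathcal C$ be a closed class, and let $S$ and $W$ be finite nonempty sets of positive rationals. An instance of $\Pi(\mathcal C,S,W)$ consists of a system in $\mathcal C$, $m$ machines with speeds in $S$, and for each job a rational size $p_j>0$ and a weight $w_j\in W$. Job $j$ takes time $p_j/s$ at speed $s$. Each machine runs at most one job at a time, and the running jobs must always form an independent set. The objective is to minimize $\sum_j w_jC_j$, where $C_j$ is the completion time of $j$.
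\end{definition}

In the preemptive version a job may be split into finitely many parts, which run at disjoint times on any machines. Our algorithms access the system through an independence oracle. Our reductions produce explicit systems in which independence is easy to test. Scaling all sizes, all speeds or all weights by a common factor does not change the problem.

\begin{theorem}\label{main}
If $\mathcal C$ consists of matroids and $|S|=|W|=1$, then $\Pi(\mathcal C,S,W)$ is polynomially solvable. In every other case it is strongly \NP-hard. Both statements hold with and without preemption.
\end{theorem}

\begin{theorem}\label{mainfixed}
Suppose that preemption is not allowed. If $\mathcal C$ consists of matroids and $|S|=1$, then $\Pi(\mathcal C,S,W)$ is polynomially solvable for every fixed $m$. In every other case it is \NP-hard for some fixed $m$, and $m=2$ suffices if $|S|\ge2$.
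\end{theorem}

We reduce from \textsc{3-Dimensional Matching}, from \textsc{Subset Sum} and from the following problem.

\begin{definition}[\textsc{Balancing}]
We are given $q$ lists of $h$ nonnegative integers each, with total sum $hb$. Can the entries be distributed over $h$ rows so that every row has one entry from each list and has sum $b$?
\end{definition}

For $q=3$ this is \textsc{Numerical 3-Dimensional Matching}, which is strongly \NP-hard. For $h=2$ and lists of the form $(a,0)$ it is \textsc{Partition}, which is \NP-hard \cite{garey}.

\section{Problem Properties}\label{s:properties}
Up to and including Lemma~\ref{separation}, the resource system is a matroid, and sizes and weights are arbitrary positive numbers. Let $s_1\ge\dots\ge s_m$ be the speeds. The independent sets with at most $m$ jobs form the \emph{truncated matroid}, whose rank function we call $\rho$. Put
\[ f(X)=s_1+\dots+s_{\rho(X)} . \]
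In any schedule, the jobs of $X$ run at a total speed of at most $f(X)$.

\begin{definition}
The \emph{list schedule} of an ordering of the jobs is defined as follows. At time $0$ and at every completion, scan the unfinished jobs in order. Select a job if, together with the jobs already selected, it is independent in the truncated matroid. Run the $i$th selected job at speed $s_i$.
\end{definition}

If $X$ is a prefix of the list and $A$ is the set of unfinished jobs, the scan selects $\rho(A\cap X)$ jobs of $X$. Their total speed is therefore exactly $f(A\cap X)$.

On identical machines a list schedule needs no preemption. Indeed, a job is selected exactly when it raises the rank of the set of unfinished jobs ahead of it. By submodularity this remains true when that set shrinks. So a selected job stays selected and can keep its machine.

The \emph{transpose} of an instance has the same machines and the same matroid, but job $j$ has size $w_j$ and weight $p_j$.

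\begin{lemma}\label{transpose}
Let $\bar C_j$ be the completion times of a preemptive schedule for the transpose. List the jobs by nonincreasing $\bar C_j$. The resulting list schedule for the original instance satisfies $\sum_j w_jC_j\le\sum_j p_j\bar C_j$.
\end{lemma}
\begin{proof}
Let $A_t=\{j: C_j>t\}$ and $X_\tau=\{j:\bar C_j>\tau\}$. Since $X_\tau$ is a prefix of the list,
\[ p(X_\tau)=\int_0^\infty f(A_t\cap X_\tau)\,dt . \]
The schedule for the transpose performs $w(A_t)$ units of work on $A_t$. At time $\tau$ it can only work on jobs in $X_\tau$. Hence
\[ w(A_t)\le\int_0^\infty f(A_t\cap X_\tau)\,d\tau . \]
Integrating gives
\[ \sum_j w_jC_j=\int_0^\infty w(A_t)\,dt\le\int_0^\infty p(X_\tau)\,d\tau=\sum_j p_j\bar C_j . \qedhere \]
\end{proof}

\begin{corollary}\label{equal}
An instance and its transpose have the same preemptive optimum, and both attain it by a list schedule. Lemma~\ref{transpose} turns an optimal schedule for one into an optimal list for the other. On identical machines, the optimum is the same without preemption.
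\end{corollary}
\begin{proof}
Let $P$ be the infimum over preemptive schedules and $L$ the minimum over list schedules. Let $\bar P$ and $\bar L$ be the same values for the transpose. Applying the lemma in both directions gives $P\le L\le\bar P\le\bar L\le P$.
\end{proof}

\begin{corollary}\label{easy}
With a matroid, identical machines and unit weights, an optimal schedule can be found in polynomial time.
\end{corollary}
\begin{proof}
Take the speed to be $1$. The transpose has $n$ unit jobs, so an optimal list schedule for it uses the unit slots $1,\dots,n$. We therefore need a cheapest set of $n$ pairs $(j,t)$, at cost $tp_j$ each, such that no job occurs twice and the jobs paired with each $t$ are independent in the truncated matroid. This is weighted matroid intersection \cite[Chapter 41]{schrijver}. For partition systems it is the flow problem in \cite{janssen}. Now apply Corollary~\ref{equal}.
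\end{proof}

The next lemma lets us enforce priorities exactly, with weights of polynomial size.

\begin{lemma}\label{separation}
Let $\Lambda=p(J)/\min_j p_j$. There is an optimal list in which $j$ precedes $k$ whenever $w_j>\Lambda w_k$.
\end{lemma}
\begin{proof}
Take an optimal preemptive schedule for the transpose. We could run $k$ first, alone on the fastest machine, and delay everything else by $w_k/s_1$. This changes the cost by $p(J)w_k/s_1-p_k\bar C_k$, so $\bar C_k\le\Lambda w_k/s_1$. Also $\bar C_j\ge w_j/s_1$. Hence $w_j>\Lambda w_k$ implies $\bar C_j>\bar C_k$, and the list of Lemma~\ref{transpose} is as required.
\end{proof}

For nonpreemptive schedules we also use the classical positional bound \cite{bruno}, which ignores the resources. On a machine of speed $s$, the $l$th position from the end has \emph{coefficient} $l/s$.

\begin{lemma}\label{positions}
Suppose that the $n$ jobs have labels $c_j$ which, as a multiset, are the $n$ smallest coefficients of all positions. Suppose also that $c_j<c_k$ implies $p_j>p_k$. Then every nonpreemptive schedule has $\sum_jC_j\ge\sum_jc_jp_j$. Equality holds if and only if no machine is idle before its last job and every job $j$ is in a position with coefficient $c_j$.
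\end{lemma}
\begin{proof}
Let $c'_j$ be the coefficient of the position of $j$. Then $\sum_jC_j\ge\sum_jc'_jp_j$, with equality exactly when there is no such idle time. An assignment of jobs to distinct positions that minimizes $\sum_jc'_jp_j$ uses the $n$ smallest coefficients, so $c'$ is a permutation of $c$. If $c'\ne c$, there are jobs with $c_j<c_k$ and $c'_j>c'_k$. Exchanging them lowers the sum strictly.
\end{proof}

We call a feasible schedule \emph{perfect} if it attains this bound.

\section{Two weights}\label{s:weights}
Weighted unit jobs are easy to schedule because all machines share the same time slots. We show that the problem becomes hard when some machines start late by a fraction of a unit. Both a second weight and a second speed can produce such a delay in the transpose.

\begin{definition}
Fix a rational $\theta$ with $0<\theta<1$. An instance of the \emph{staggered problem} has $n$ unit jobs with positive weights, a partition system and $m=m_0+m_1$ machines of speed $1$. Of these, $m_0$ are available from time $0$ and $m_1$ from time $\theta$. Jobs run without preemption and must start at one of the times $0,\theta,1,1+\theta,2,\dots$. The objective is to minimize $\sum_jw_jC_j$.
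\end{definition}

\begin{lemma}\label{staggered}
For every fixed $\theta$, the staggered problem is \NP-hard with integer weights that are bounded by a polynomial in $n$.
\end{lemma}
\begin{proof}
The permitted starting times cut the time axis into \emph{slots} $1,2,\dots$. Slot $t$ has length $\ell_t=\theta$ if $t$ is odd and $\ell_t=1-\theta$ if $t$ is even. Its capacity is $\mathrm{cap}(1)=m_0$, and $\mathrm{cap}(t)=m$ for $t\ge2$. A schedule gives each job two consecutive slots, so that jobs with the same resource get disjoint slots and no capacity is exceeded. A job in slots $t$ and $t+1$ satisfies
\begin{equation}\label{completion}
2C_j=\theta+\ell_t\,t+\ell_{t+1}\,(t+1).
\end{equation}

We reduce from \textsc{3-Dimensional Matching}. We are given $M\ge q$ triples in $\{1,\dots,q\}^3$, numbered $1,\dots,M$. The question is whether some $q$ of them are pairwise different in every coordinate.

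\smallskip\noindent\emph{Prices and strips.}
Let $L=4M+4$ and $T=(q+2)L$. Define a price function $\lambda$ that equals $(T-t)^2$ at $t=0,L,2L,\dots,T$, is linear between these points, and is zero beyond $T$. It is convex, has integer slopes and is strictly decreasing on $[0,T]$. Its slope changes exactly at the \emph{breakpoints} $L,2L,\dots,T$.

Let $x\in\frac12\mathbb Z$ with $0<x<T$. Let $y-x$ be a positive even integer, and suppose that a breakpoint lies strictly between $x$ and $y$. The \emph{strip} $(x,y)$ is a resource $r$ with $(y-x)/2$ jobs. We define their common weight $w_r$ and a function $\varphi_r$ by
\[ w_r=\frac{\lambda(x)-\lambda(y)}{y-x}>0,\qquad \varphi_r(t)=\lambda(t)-\lambda(x)+w_r(t-x). \]
By convexity, $\varphi_r$ is negative strictly between $x$ and $y$, zero at $x$ and $y$, and positive elsewhere. In any schedule the strip occupies $y-x$ slots.

\smallskip\noindent\emph{The instance.}
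There are three kinds of resources.
\begin{itemize}
\item For triple number $e$, say $(i,k,k')$, we create two \emph{wires}. These are the strips
\[ \bigl(iL+4e-1,\ (q+1)L+2k-1\bigr)\quad\text{and}\quad\bigl(iL+4e,\ (q+1)L+2k'\bigr). \]
We \emph{mark} the $2M$ slots that are left ends of wires, and the $2q$ slots $(q+1)L+1,\dots,(q+1)L+2q$.
\item For $i=1,\dots,q$ we create a \emph{selector}, which is a single job with a resource $r$ of its own. Its weight $w_r$ and function $\varphi_r$ are given by the formulas above with $x=iL$ and $y=(i+1)L$. Here $\varphi_r$ is zero on $[iL,(i+1)L]$ and positive elsewhere.
\item Let $g(t)$ be the number of wires $(x,y)$ with $x<t<y$, plus one if slot $t$ is marked. Then $g(t)=0$ unless $L<t<T$. For each $t$ we create $g(t)$ \emph{heads} and $g(t)$ \emph{tails}. A head is the strip $(\frac12,t-\frac12)$ if $t$ is odd and $(\frac32,t-\frac12)$ if $t$ is even. A tail is the strip $(t+\frac12,t+\frac12+2T)$.
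\end{itemize}
Wires, heads and tails contain the breakpoints $(q+1)L$, $L$ and $T$, respectively. We take $m_0=\sum_{t\text{ odd}}g(t)$ and $m_1=\sum_{t\text{ even}}g(t)$. The numbers of jobs and machines are polynomial in $M$.

\smallskip\noindent\emph{A lower bound.}
In a given schedule, call a pair $(r,t)$ \emph{wrong} if resource $r$ occupies slot $t$ although $\varphi_r(t)>0$, or does not occupy it although $\varphi_r(t)<0$. Let $\mathrm{load}(t)$ be the number of jobs in slot $t$.

For each $r$, the functions $w_rt$ and $\varphi_r(t)-\lambda(t)$ differ by a constant. The total length of the slots occupied by $r$ is the same in all schedules. So by \eqref{completion}, and up to a term that does not depend on the schedule, $2\sum_jw_jC_j$ equals
\[ \sum_r\ \sum_{t\text{ occupied by }r}\ell_t\varphi_r(t)-\sum_t\ell_t\lambda(t)\,\mathrm{load}(t). \]
Hence there is a number $Z$, computable in polynomial time, such that every schedule satisfies
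\begin{equation}\label{excess}
2\Bigl(\sum_jw_jC_j-Z\Bigr)=\sum_{(r,t)\text{ wrong}}\ell_t|\varphi_r(t)|+\sum_{t<T}\ell_t\lambda(t)\bigl(\mathrm{cap}(t)-\mathrm{load}(t)\bigr).
\end{equation}
All terms on the right are nonnegative.

Suppose that no pair is wrong. Then every head and tail occupies exactly the slots between its ends. Together they put load $m_0$ on slot $1$, load $m-g(t)$ on each slot $t$ with $2\le t\le T$, and load at most $m$ on later slots. Every wire occupies the slots strictly between its ends, and exactly one of its two ends. The capacity left for these ends and for the selectors is one in each marked slot and zero in every other slot up to $T$.

Selector $i$ therefore occupies two consecutive marked slots in $[iL,(i+1)L]$. These are the left ends of the two wires of one triple with first coordinate $i$. Both of these wires must then use their right ends. No slot is used as an end by two wires, so the $q$ selected triples form a matching.

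Conversely, suppose that a matching is given. Put each selector on the left ends of the wires of its triple in the matching. Let these wires use their right ends, and let all other wires use their left ends. Place the heads and tails as above. Each marked slot is then used exactly once by a selector or the end of a wire. Each resource occupies an even number of consecutive slots, which we divide among its jobs. The schedule is feasible, and the right side of \eqref{excess} is zero. So it has cost $Z$, and it ends by time $2T$.

\smallskip\noindent\emph{Integer weights.}
For a strip $(x,y)$ and an integer $t$, the value $\varphi_r(t)$ is a multiple of $1/(4(y-x))$, and $y-x\le2T$. For a selector it is an integer. Thus, if there is no matching, every schedule costs at least $Z+\gamma$, where $\gamma=\min\{\theta,1-\theta\}/(16T)$. Let $\kappa=\lfloor 2Tn/\gamma\rfloor+1$, and replace each weight $w_j$ by $\lceil\kappa w_j\rceil$. The new weights are polynomially bounded. The optimum is now at most $\kappa Z+2Tn$ if there is a matching, and at least $\kappa Z+\kappa\gamma>\kappa Z+2Tn$ otherwise.
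\end{proof}

\begin{theorem}\label{weights}
For any two distinct positive rationals $u$ and $v$, the problem $P|\pt,\,w_j\in\{u,v\}|\sum_jw_jC_j$ is strongly \NP-hard, with or without preemption.
\end{theorem}
\begin{proof}
Let $u<v$ and $\theta=u/v$. Take an instance from Lemma~\ref{staggered}, with optimum $Z^*$. Make all $m$ machines available from time $0$, and add $m_1$ jobs of size $\theta$ with resources of their own. Give these jobs a common, polynomially bounded integer weight $V$ that is large enough for Lemma~\ref{separation} to put them first in an optimal list.

Under any list that starts with the new jobs, they run during $[0,\theta]$. Every other job starts at time $0$ or at a completion time, and hence at a permitted time. So the other jobs form a schedule for the staggered problem. Conversely, every schedule for the staggered problem extends to the new instance. The new optimum is therefore $m_1V\theta+Z^*$, with or without preemption.

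By Corollary~\ref{equal}, the transpose has the same optimum. Its sizes are polynomially bounded integers, and its weights lie in $\{\theta,1\}$. It remains to multiply the weights by $v$.
\end{proof}

\section{Two speeds}\label{s:speeds}
Preemption can help on uniform machines, so we treat the two versions separately.

\begin{theorem}\label{speedsp}
For any two distinct positive rational speeds, the preemptive version of $Q|\pt|\sum_jC_j$ with only these speeds is strongly \NP-hard.
\end{theorem}
\begin{proof}
Scale the speeds to $1$ (slow) and $1/\theta$ (fast), where $0<\theta<1$. Take an instance from Lemma~\ref{staggered}, with $n$ jobs and optimum $Z^*$. Use $m$ slow and $m_1$ fast machines. Add $m_1$ single jobs and $m_1$ trains of $N=\lceil(n+1)/\theta\rceil+1$ jobs, with a new resource for each single job and each train. All sizes are $1$. Let $\Lambda$ be the total number of jobs. The jobs in the trains get weight $V=\Lambda\max_jw_j+1$, and the single jobs get weight $\Lambda V+1$.

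By Lemma~\ref{separation}, we need only consider lists that have the single jobs first, the trains next and the original jobs last. Under such a list, the single jobs occupy the fast machines during $[0,\theta]$, while the trains occupy $m_1$ slow machines. At time $\theta$ the trains move to the fast machines. The $i$th job of each train completes at time $\theta+\theta(i-\theta)$, so the trains last beyond time $n+1$. The cost of the added jobs is thus a known constant.

The original jobs are left with $m_0$ slow machines before time $\theta$ and $m$ slow machines afterwards, and they finish by time $n+1$. They are scheduled exactly as they are under the same list in the proof of Theorem~\ref{weights}. Their least cost over all lists is therefore $Z^*$.

The transpose has unit weights and polynomially bounded integer sizes. By Corollary~\ref{equal}, its preemptive optimum is $Z^*$ plus the known constant.
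\end{proof}

Without preemption, we make two trains exchange machines. They can do so without idle time only if both machines finish a job at the same moment.

\begin{theorem}\label{speedsn}
For any two distinct positive rational speeds, $Q|\pt|\sum_jC_j$ with only these speeds is strongly \NP-hard. It is \NP-hard with one machine of each speed.
\end{theorem}
\begin{proof}
Scale the speeds to $1/u$ (fast) and $1/v$ (slow), where $u<v$ are coprime integers. We use $h$ machines of each speed and give two reductions at once. The first has $h=1$ and starts from \textsc{Subset Sum}, with numbers $a_1,\dots,a_q$ and target $b$. The second starts from \textsc{Balancing} with $q=3$. In both, let $A$ be the sum of the numbers or entries, and assume $b\le A$.

\smallskip\noindent\emph{The instance.}
The coefficients are $u,2u,\dots$ on fast machines and $v,2v,\dots$ on slow machines. Let \emph{period} $k$ consist of the positions with coefficients in $((k-1)uv,kuv]$. It has $v$ positions on each fast machine and $u$ on each slow machine. A machine passes through the periods in decreasing order. The first position of period $k$ has coefficient $kuv$, and no other coefficient of the period occurs on both types of machine. Put
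\begin{gather*}
R=q+3,\qquad \Gamma=2vA+1,\qquad \Omega=\tfrac12\Gamma(R-1)uv(v-u),\\
\Delta=\bigl(\Omega+(u+v)b-vA/h\bigr)/u .
\end{gather*}
Since $\Omega\ge\Gamma$, we have $\Delta>A$.

Create one job $j$ for each position in periods $1,\dots,R$. Its label $c_j$ is the coefficient of that position, and its size is
\[ p_j=G-\Gamma c_j+e_j , \]
where $G$ is chosen below. We set $e_j=0$, with the following exceptions.
\begin{itemize}
\item The $h$ jobs created for the first position of period $R$ on the fast machines have $e_j=-\Delta$. We call them \emph{short}.
\item For \textsc{Subset Sum} and $l=1,\dots,q$, one of the two jobs with label $(l+2)uv$ has $e_j=a_l$.
\item For \textsc{Balancing} and $l=1,2,3$, the $h$ jobs created for the second position of period $l+2$ on the fast machines have the entries of list $l$ as their values $e_j$.
\end{itemize}
Let $G$ be the least integer greater than $4v\sum_j|\Gamma c_j-e_j|$. The sizes are positive multiples of $1/u$, and in the second reduction they are polynomial in $h$ and $A$. Lemma~\ref{positions} applies, because $\Gamma>A$ and the short jobs have the largest label.

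For $i=1,\dots,h$ there are two shared resources. Resource $\alpha_i$ is used by the jobs created for period $2$ of fast machine $i$ and period $1$ of slow machine $i$. Resource $\beta_i$ is used by the jobs created for period $2$ of slow machine $i$ and period $1$ of fast machine $i$. Every other job has its own resource. We show that a perfect schedule exists exactly for yes-instances.

\smallskip\noindent\emph{Perfect schedules.}
In a perfect schedule, all starting and completion times are within $G/4$ of the values they would have if every size were $G$. With sizes $G$, each period would begin at the same time on all machines. The first slow position and the second fast position of a period would then overlap for a time $\min\{u,v-u\}G\ge G$. So they overlap in the actual schedule too.

Consider a job created for the first position of period $1$ or $2$ on a fast machine. It shares its resource with a job in the second fast position of that period, so it cannot be on a slow machine. These jobs therefore fill the fast positions with their coefficient. It follows that every job of periods $1$ and $2$ is on the type of machine for which it was created.

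Let $F_i$ and $S_i$ be the times at which period $2$ ends on fast machine $i$ and on slow machine $i$. Each resource $\alpha_k$ has a job that ends at some $F_i$, followed by a job that starts at some $S_{i'}$. This pairs the fast machines with the slow machines so that $F_i\le S_{i'}$ in each pair. The resources $\beta_k$ give a pairing with the opposite inequalities. Hence
\begin{equation}\label{sync}
\{F_1,\dots,F_h\}=\{S_1,\dots,S_h\}\quad\text{as multisets.}
\end{equation}
Conversely, suppose that the jobs of periods $3,\dots,R$ can be placed according to their labels so that $F_i=S_i$ for all $i$. Leaving the remaining jobs where they were created then gives a perfect schedule.

\smallskip\noindent\emph{The exchange times.}
In each period, the sum of $vc_j$ on a slow machine exceeds the sum of $uc_j$ on a fast machine by $uv(v-u)/2$. Let $E_i$ and $E'_i$ be the sums of the $e_j$ on fast machine $i$ and on slow machine $i$. Then
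\[ F_i-S_{i'}=\Omega+uE_i-vE'_{i'} . \]
Let $s$ be the number of short jobs on slow machines, and let $A'$ be the sum of the input numbers that are placed on fast machines. Summing over the machines gives
\[ \sum_iF_i-\sum_iS_i=(u+v)(s\Delta+A'-hb). \]
For \textsc{Subset Sum} we have $h=1$ and $\Delta>b$. So $F_1=S_1$ holds if and only if $s=0$ and $A'=b$. Any subset of the numbers can be placed on the fast machine, which proves the first reduction.

For \textsc{Balancing} we have $A'=hb$, so \eqref{sync} forces $s=0$. When $s=0$, all $S_i$ are equal, and $F_i-S_i=u(b_i-b)$, where $b_i$ is the sum of the three entries on fast machine $i$. The entries of each list can be distributed over the fast machines in any order, which proves the second reduction.
\end{proof}

\section{Resources that do not form a matroid}\label{s:nonmatroid}
In this section all speeds and weights are $1$, and $\mathcal C$ is a closed class that contains a system which is not a matroid. By \cite[Theorem 39.1]{schrijver}, such a system has a set $D$ and distinct jobs $x,y,z\notin D$ such that
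\begin{itemize}
\item $D+x$ and $D+y+z$ are independent, and
\item $D+x+y$ and $D+x+z$ are not.
\end{itemize}
We delete all other jobs and call the result the \emph{gadget}. Its size is a constant. While all of $D$ is running, the one job $x$ holds up the two jobs $y$ and $z$.

\begin{theorem}\label{nonmatroidn}
Without preemption, $\Pi(\mathcal C,\{1\},\{1\})$ is strongly \NP-hard. It is \NP-hard for $m=2|D|+4$.
\end{theorem}
\begin{proof}
Take an instance of \textsc{Balancing}. Use $h$ disjoint gadgets and $m=h(|D|+2)$ machines. Let $\Gamma=hb+1$ and $G=10(q+1)(q+2)\Gamma$. The jobs come in rounds $0,\dots,q+1$. A job of round $0$ has size $G/2$. A job of round $l\ge1$ has size $G+\Gamma l+e_j$, where $e_j=0$ unless stated otherwise.
\begin{itemize}
\item Each copy of each element of $D$ becomes a train with one job in every round.
\item Each copy of $x$ becomes a train with one job in each of the rounds $1,\dots,q$. Its job in round $1$ has $e_j=b$.
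\item The copies of $y$ and $z$ are jobs of round $q+1$.
\item For $l=1,\dots,q$, round $l$ also has $h$ \emph{free} jobs, which have no conflicts. Their values $e_j$ are the entries of list $l$.
\end{itemize}
The system belongs to $\mathcal C$. Each round $l\ge1$ has $m$ jobs, and Lemma~\ref{positions} applies with label $q+2-l$ for round $l$. Each $x$-train has total size $B=b+\sum_{l=1}^q(G+\Gamma l)$.

Given balanced rows, put each train and each row of free jobs on its own machine. The $2h$ machines with an $x$-train or a row become available at time $B$ and then run the copies of $y$ and $z$. This schedule is perfect.

Conversely, take a perfect schedule. Every machine runs one job from each of the rounds $1,\dots,q+1$. On $h|D|$ machines, which we call \emph{late}, these are preceded by a job of round $0$. The other $2h$ machines are \emph{early}. Up to errors below $G/10$, round $l$ ends at time $lG$ on early machines and at time $(l+\frac12)G$ on late machines. So round $l$ on an early machine overlaps round $l-1$ on a late machine. By induction on $l$, the $D$-trains use only late machines, and they fill them. All late machines thus change rounds at the same times. Hence every $D$-train runs without a gap until after the early machines have finished.

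Consequently, no copy of $y$ or $z$ overlaps its $x$-train, so each of them starts at time $B$ or later. These $2h$ starting times add up to the total size of the $x$-trains and the free jobs, which is $2hB$. So they all equal $B$, and each $x$-train runs throughout $[0,B]$.

For $1\le l<q$, the completion times of round $l$ on the early machines form the same multiset as the starting times of round $l+1$ on these machines. The $x$-trains contribute equally to both multisets, and hence so do the free jobs. We can therefore link the free jobs into $h$ sequences without gaps from time $0$ to time $B$, each with one job from each of the rounds $1,\dots,q$. These are balanced rows. Taking $q=3$ and $h=2$ gives the two claims.
\end{proof}

With preemption we use two published facts about minimizing $\sum_jC_j$ on identical machines with release dates and preemption. This problem is strongly \NP-hard \cite{bellenguez}. For integer data, it has an optimal schedule in which all completion times are integers \cite{baptiste}.

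\begin{theorem}\label{nonmatroidp}
With preemption, $\Pi(\mathcal C,\{1\},\{1\})$ is strongly \NP-hard.
\end{theorem}
\begin{proof}
Take an instance with $n$ jobs, $m$ machines, integer sizes $p_j\ge1$, integer release dates $r_j$ and an integer bound $Z$, all polynomially bounded. We may assume $1\le r_j\le Z$. Put
\[ H=Z+1,\qquad \varepsilon=\frac1{4n^2},\qquad N=\frac H\varepsilon,\qquad \delta=\frac{\varepsilon}{n(H+N)} . \]
Use $m+n(|D|+1)$ machines and one gadget for each job $j$, with $j$ in the role of $z$. Replace $y$ by a train of $H+N$ unit jobs. Replace $x$ by a train of total size $r_j$, and each element of $D$ by a train of total size $H$. These last trains are called \emph{fine}. Each of them consists of $K$ jobs of equal size, where $K$ is chosen below.

Let $B_1$ be the cost of the fine trains when they all run from time $0$ without interruption. Let $B_2=\sum_j\sum_{i=1}^{H+N}(r_j+i)$. A schedule of cost at most $Z$ for the original instance extends to one of cost at most $B_1+B_2+Z$: run the fine trains on the added machines, and let each $y$-train follow its $x$-train.

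Conversely, take a schedule of cost at most $B_1+B_2+Z$. The $i$th completion in a fine train of total size $L$ occurs no earlier than $iL/K$. Suppose that the train is not running for a total time $d$ within $[0,L]$. Then at least $Kd/L$ of its jobs complete after time $L$, and each of these exceeds its bound by at least $d$. Hence $Kd^2/H\le B_2+Z$. We choose
\[ K=\bigl\lceil H(B_2+Z)\,n^2(|D|+1)^2/\delta^2\bigr\rceil , \]
which is polynomially bounded. The values $d$ of all fine trains then add up to at most $\delta$.

It follows that the $y$-train of job $j$ receives at most $\delta$ units of work before time $r_j$. Its $i$th completion occurs no earlier than $r_j+i-\delta$. Let $d_j$ be the time within $[r_j,H]$ during which this train is not running. For $i>H$ we can add $d_j$ to the bound. The $y$-trains therefore cost at least $B_2-\varepsilon+N\sum_jd_j$, and the original jobs satisfy
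\[ \sum_jC_j+N\sum_jd_j\le Z+\varepsilon<H . \]
So they finish before time $H$, and $\sum_jd_j\le\varepsilon$.

Thus there is a set $Y$ of measure at most $2\varepsilon$ such that the following holds at all times in $[0,H]\setminus Y$. The gadget of $j$ runs all its $D$-trains. It also runs its $x$-train before time $r_j$ and its $y$-train afterwards. At these times at most $m$ original jobs are running, and all of them have been released.

Delete the processing of the original jobs within $Y$. At the old completion time of each job, insert an interval in which that job alone makes up its lost work. This respects the release dates, because $p_j>2\varepsilon$ implies $C_j\ge r_j$. We obtain a feasible schedule for the original instance of cost at most $Z+\varepsilon+2\varepsilon n^2<Z+1$. The optimum is an integer, so it is at most $Z$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
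The polynomial case follows from Corollaries~\ref{equal} and~\ref{easy}. Every closed class contains the partition systems. So Theorem~\ref{weights} covers $|W|\ge2$, and Theorems~\ref{speedsp} and~\ref{speedsn} cover $|S|\ge2$. Theorems~\ref{nonmatroidn} and~\ref{nonmatroidp} cover the classes that contain a non-matroid.
\end{proof}

\section{A fixed number of machines}\label{s:fixed}
The reduction for two weights uses many machines. We now show that this cannot be avoided, unless $\mathcal P=\NP$.

\begin{theorem}\label{bounded}
Fix $m$ and $k$. On $m$ identical machines and under any matroid, $\sum_jw_jC_j$ can be minimized in polynomial time if all weights lie in $\{1,\dots,k\}$, or if all sizes lie in $\{1,\dots,k\}$.
\end{theorem}
\begin{proof}
By Corollary~\ref{equal}, it suffices to treat sizes in $\{1,\dots,k\}$, at speed $1$ and without preemption. We work in the truncated matroid, which has rank at most $m$. We write $\mathrm{cl}$ for its closure operator, and call a set $F$ a \emph{flat} if $\mathrm{cl}(F)=F$. There are at most $(n+1)^m$ flats. We will show that only polynomially many sets need to be considered as the set of jobs finished by a given time.

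Number the jobs so that $w_1\ge\dots\ge w_n$. An optimal list schedule has integer starting times and ends by time $kn$. Among the optimal schedules with these two properties, fix one for which $(C_1,\dots,C_n)$ is lexicographically least. Let $B_\tau$ be the set of jobs that run in the unit slot $\tau$, and put
\[ Q(j)=\bigcup_{\tau:\ j\in B_\tau}\mathrm{cl}(B_\tau-j). \]
This is a union of at most $k$ flats, none of which contains $j$.

Fix a time $t$ and a size $p$. Split the set $J_p$ of jobs of size $p$ into $E=\{j\in J_p:C_j\le t\}$ and $L=J_p\setminus E$. Then
\begin{equation}\label{blocked}
a\in E,\ b\in L,\ a>b\quad\Longrightarrow\quad b\in Q(a)\ \text{ or }\ a\in Q(b).
\end{equation}
Indeed, if the conclusion fails, then $a$ and $b$ do not overlap and can exchange places. Since $w_a\le w_b$, this does not raise the cost. It makes the vector of completion times lexicographically smaller, a contradiction.

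\smallskip\noindent\emph{Thresholds.}
Let $N=2km$ and $h=N^m$. Let $F$ be a flat of rank $d\ge1$. Call a subset of $F$ \emph{thin} if it is covered by at most $h$ flats that are properly contained in $F$. For $0\le i\le n$, put
\[ E_i=\{a\in E\cap F:a>i\},\qquad L_i=\{b\in L\cap F:b\le i\}. \]
We claim that, for each $i$, at least one of these sets is thin.

Suppose that neither is. Choose $a_1,\dots,a_N\in E_i$ in turn, each outside the closure of every set of at most $d-1$ earlier terms. This is possible because these closures are at most $h$ proper subflats of $F$. (For $d=1$ the terms may repeat.) Any $d$ terms span $F$, so a proper subflat contains at most $d-1$ terms. Choose $b_1,\dots,b_N\in L_i$ in the same way. For $j\in F$, the set $Q(j)\cap F$ is a union of at most $k$ proper subflats of $F$. So at most $2Nk(d-1)<N^2$ of the $N^2$ pairs $(a_l,b_{l'})$ satisfy the conclusion of \eqref{blocked}. This contradiction proves the claim.

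Now take the least $i$ for which $E_i$ is thin. It exists because $E_n$ is empty. If $i=0$, then $L_i$ is empty. If $i>0$, then $E_{i-1}$ is not thin, so $i\in E$, and $L_i=L_{i-1}$ is thin by the claim. Thus there is an $i$ for which both $E_i$ and $L_i$ are thin.

\smallskip\noindent\emph{Candidate sets.}
We define a family $\mathcal U(F)$ for each flat $F$, by induction on the rank. Let $\mathcal U(\emptyset)=\{\emptyset\}$. For $F\ne\emptyset$, let $\mathcal U(F)$ consist of all sets
\[ \Bigl(\{j\in F:j\le i\}\setminus(F_1\cup\dots\cup F_{2h})\Bigr)\cup U_1\cup\dots\cup U_{2h}. \]
Here $0\le i\le n$, the $F_l$ are proper subflats of $F$, not necessarily distinct, and $U_l\in\mathcal U(F_l)$.

For every flat $F$, some $U\in\mathcal U(F)$ satisfies $U\cap J_p=E\cap F$. To see this, take an $i$ for which $E_i$ and $L_i$ are both thin, cover these sets by $F_1,\dots,F_{2h}$, and choose the $U_l$ by induction. A job of $F\cap J_p$ that lies outside these subflats belongs to $E$ exactly when its number is at most $i$.

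A member of $\mathcal U(J)$ is specified by a tree of depth at most $m$, with at most $2h$ children per node, whose nodes each carry a flat and an index. So $\mathcal U(J)$ can be listed in polynomial time. Call $X\subseteq J$ a \emph{candidate} if, for each size $p$, there is a $U\in\mathcal U(J)$ with $X\cap J_p=U\cap J_p$. There are at most $|\mathcal U(J)|^k$ candidates. In our optimal schedule, the set of jobs finished by any time is a candidate.

\smallskip\noindent\emph{The algorithm.}
A \emph{state} consists of a time $t\in\{0,\dots,kn\}$, a candidate $X$ of finished jobs, and at most $m$ jobs in progress together with their remaining sizes. There are polynomially many states. A transition starts a possibly empty set of jobs that have not been started, keeping the running set independent in the truncated matroid, and advances time by one unit. It is allowed if it leads to a state, and it costs $w(J\setminus X)$. Every path from the empty state at time $0$ to a state with $X=J$ describes a feasible schedule, and its cost is $\sum_jw_jC_j$. Our optimal schedule is such a path. A shortest path therefore solves the problem.
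\end{proof}

\begin{proof}[Proof of Theorem~\ref{mainfixed}]
A finite set of rational weights can be scaled into $\{1,\dots,k\}$ for a constant $k$. So Theorem~\ref{bounded} gives the polynomial case. Theorems~\ref{speedsn} and~\ref{nonmatroidn} give the other cases.
\end{proof}

\section{Conclusion}
We classified the minimization of total weighted completion time for all closed classes of resource systems and all finite sets of rational speeds and weights. The problem $P|\pt|\sum_jC_j$ lies on the boundary of the tractable region. It becomes strongly \NP-hard with a second speed, with a second weight, or in any closed class that contains a non-matroid. For a fixed number of machines and no preemption, only the additional weights are harmless.

Three questions about a fixed number of machines remain open. The first is the complexity of the preemptive problem when the speeds differ or the system is not a matroid. The second is whether the hard nonpreemptive cases are strongly \NP-hard, since our reductions for fixed $m$ use large numbers. The third is whether Theorem~\ref{bounded} can be achieved with an exponent that does not depend on $m$ and $k$.

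\begin{thebibliography}{99}
\bibitem{baptiste} P.~Baptiste, J.~Carlier, A.~Kononov, M.~Queyranne, S.~Sevastyanov and M.~Sviridenko. Integer preemptive scheduling on parallel machines. \emph{Operations Research Letters} 40 (2012), 440--444.
\bibitem{bellenguez} O.~Bellenguez-Morineau, M.~Chrobak, C.~D\"urr and D.~Prot. A note on NP-hardness of preemptive mean flow-time scheduling for parallel machines. \emph{Journal of Scheduling} 18 (2015), 299--304.
\bibitem{bruno} J.~Bruno, E.~G. Coffman, Jr. and R.~Sethi. Scheduling independent tasks to reduce mean finishing time. \emph{Communications of the ACM} 17 (1974), 382--387.
\bibitem{chen} Q.~Chen, S.~Im and A.~Petety. Online scheduling via gradient descent for weighted flow time minimization. arXiv:2409.03020, 2024.
\bibitem{deppert} M.~A. Deppert, K.~Jansen, M.~Maack, S.~Pukrop and M.~Rau. Scheduling with many shared resources. arXiv:2210.01523, 2022.
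\bibitem{du} J.~Du, J.~Y.-T. Leung and G.~H. Young. Scheduling chain-structured tasks to minimize makespan and mean flow time. \emph{Information and Computation} 92 (1991), 219--236.
\bibitem{eastman} W.~L. Eastman, S.~Even and I.~M. Isaacs. Bounds for the optimal scheduling of $n$ jobs on $m$ processors. \emph{Management Science} 11 (1964), 268--279.
\bibitem{garey} M.~R. Garey and D.~S. Johnson. \emph{Computers and Intractability}. Freeman, 1979.
\bibitem{goemans} M.~X. Goemans and D.~P. Williamson. Two-dimensional Gantt charts and a scheduling algorithm of Lawler. \emph{SIAM Journal on Discrete Mathematics} 13 (2000), 281--294.
\bibitem{gonzalez} T.~Gonzalez. Optimal mean finish time preemptive schedules. Technical Report 220, Computer Science Department, Pennsylvania State University, 1977.
\bibitem{graham} R.~L. Graham, E.~L. Lawler, J.~K. Lenstra and A.~H.~G. Rinnooy Kan. Optimization and approximation in deterministic sequencing and scheduling: a survey. \emph{Annals of Discrete Mathematics} 5 (1979), 287--326.
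\bibitem{jlm} S.~J\"ager, A.~Lindermayr and N.~Megow. The power of proportional fairness for non-clairvoyant scheduling under polyhedral constraints. arXiv:2408.14310, 2024.
\bibitem{jlz} S.~J\"ager, A.~Lindermayr and B.~Zondervan. Single-machine guarantees on unrelated machines and beyond: proportional fairness for nonclairvoyant polytope scheduling. arXiv:2610.32545, 2026.
\bibitem{janssen} T.~Janssen, C.~Swennenhuis, A.~Bitar, T.~Bosman, D.~Gijswijt, L.~van Iersel, S.~Dauz\`ere-P\'er\`es and C.~Yugma. Parallel machine scheduling with a single resource per job. arXiv:1809.05009, 2018.
\bibitem{lst} J.~K. Lenstra, D.~B. Shmoys and \'E.~Tardos. Approximation algorithms for scheduling unrelated parallel machines. \emph{Mathematical Programming} 46 (1990), 259--271.
\bibitem{mcnaughton} R.~McNaughton. Scheduling with deadlines and loss functions. \emph{Management Science} 6 (1959), 1--12.
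\bibitem{schrijver} A.~Schrijver. \emph{Combinatorial Optimization: Polyhedra and Efficiency}. Springer, 2003.
\bibitem{sitters} R.~Sitters. Complexity of preemptive minsum scheduling on unrelated parallel machines. \emph{Journal of Algorithms} 57 (2005), 37--48.
\bibitem{strusevich} V.~A. Strusevich. Minimizing total completion time on parallel machines with unit length jobs that need one additional resource. \emph{Siberian Electronic Mathematical Reports} 19 (2022), 601--612.
\end{thebibliography}

\end{document}
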